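\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\sat}{\operatorname{Sat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\xs}{x^{\ast}}
\newcommand{\ah}{\hat\alpha}
\newcommand{\as}{\alpha_{\ast}}
\newcommand{\ua}{\underline\alpha}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{xmpl}{Example}

\title[The evidence of a preconditioned prior]{When can the evidence tune a preconditioned prior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Agapiou and Math\'e removed the saturation of Gaussian priors in linear inverse problems by centering the prior at a regularized solution. Their choice of the prior scale uses the unknown smoothness. We ask what happens if the scale instead maximizes the marginal likelihood of the re-centered prior, so that the data are used twice. An explicit index $\rho$ decides the outcome. In moderately ill-posed problems with $\rho>1$ the marginal likelihood is almost surely unbounded, whatever the truth. For $\rho<1$ we determine the order of the squared posterior contraction at every single truth. For $k$-fold Tikhonov preconditioning and eigenvalues $j^{-D}$, a maximizer exists if and only if $\prod_{i=1}^{2k}(1+\frac1{iD})<D$. Two pointwise inequalities characterize the filters for which an oracle inequality holds in all moderately ill-posed problems, with or without commutativity. With a spectral cut-off, tuning only the scale of one fixed prior is minimax for such problems over all Sobolev and analytic ellipsoids.
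\end{abstract}
\maketitle

\section{Setup}\label{sec:setup}

Let $T\colon X\to Y$ be a bounded injective operator between infinite-dimensional real separable Hilbert spaces. We observe
\[
z^\delta=T\xs+\delta\xi,
\]
where $\xi$ is Gaussian white noise and $\delta>0$ is known. The prior is $\mathcal N(m,\frac{\delta^2}{\alpha}C_0)$, with an injective trace class covariance $C_0$ and a scaling parameter $\alpha>0$. Put $B:=TC_0^{1/2}$. Agapiou and Math\'e \cite{AM} \emph{precondition} this prior by using the center
\begin{equation}\label{eq:center}
m=m^\delta_\alpha:=C_0^{1/2}g_\alpha(B^*B)B^*z^\delta,
\end{equation}
where $g_\alpha$ is a regularization filter. The resulting Gaussian posterior has mean and covariance
\begin{align*}
x^\delta_\alpha&=C_0^{1/2}(\alpha I+B^*B)^{-1}\bigl(I+\alpha g_\alpha(B^*B)\bigr)B^*z^\delta,\\
C^\delta(\alpha)&=\delta^2C_0^{1/2}(\alpha I+B^*B)^{-1}C_0^{1/2}.
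\end{align*}

\subsection*{Squared posterior contraction and the choice of scale}
Let $S(\alpha):=\tr[(\alpha I+B^*B)^{-1}C_0]$ be the net posterior spread. For a deterministic or data-dependent $\alpha$, the \emph{squared posterior contraction} is
\[
\spc(\alpha):=\E\bigl[\|\xs-x^\delta_\alpha\|^2+\delta^2S(\alpha)\bigr].
\]
Suppose for the moment that $C_0$ and $T^*T$ commute and have eigenvalues $j^{-1-2a}$ and $j^{-2p}$. A centered prior with the best scale is then minimax up to Sobolev smoothness $1+2a+2p$, see \cite{KVZ}. Preconditioning removes this limit \cite{AM}, for a choice of $\alpha$ that depends on the smoothness of $\xs$.

The standard way to learn $\alpha$ is to maximize the marginal likelihood, or \emph{evidence}. For centered priors this saturates even earlier. When $T=I$ it is minimax only up to smoothness $a+\frac12$, see \cite{SVZ13,RS}, and \cite{Wa} for the same effect in spline smoothing. The results on learning the scale in inverse problems \cite{BR,GVY} also need a prior that is smooth enough for the truth. One can instead learn the exponent $a$, which changes the covariance operator \cite{KSVZ,RS}. For non-commuting operators, the rates obtained in this way in \cite{JPG} carry an arbitrarily small loss in the exponent. An a posteriori rule of a different kind, for centered priors, is studied in \cite{LLM}.

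\subsection*{The question}
A preconditioned prior has its own evidence, in which both the center and the covariance move with $\alpha$. Can this evidence be used to choose $\alpha$? A better center reduces the influence of the well-resolved components of $\xs$, which cause the saturation. But the center also fits the noise, and the evidence rewards this. Our answer is as follows.
\begin{itemize}
\item There is a sharp threshold. Beyond it, the evidence prefers the smallest admissible $\alpha$, regardless of the truth (Theorem~\ref{thm:threshold}).
\item Below the threshold we bound $\spc$ at every truth and every noise level. For moderately ill-posed problems the bound is two-sided (Theorem~\ref{thm:spc}).
\item We characterize the filters for which the evidence is always as good as the best deterministic scale, up to a constant (Theorem~\ref{thm:filters}). For these the barrier $a+\frac12$ disappears, without logarithmic loss and without commutativity.
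\end{itemize}

The closest earlier construction is that of Belitser \cite{Be}. He centers truncated priors at the data, weights the truncation level by the plug-in marginal likelihood, and proves an oracle rate and coverage in the mildly ill-posed sequence model. His prior variances are designed for this purpose. Here the covariance is given, and we find necessary and sufficient conditions on the center. Our threshold is a minimal penalty phenomenon in the sense of Birg\'e and Massart \cite{BM}, with the penalty dictated by the prior. For point estimators, oracle bounds for spectral filters tuned by other rules are given in \cite{Kn,Go,LW,BHR}. From these works we borrow the treatment of the noise through monotone weights, and the passage from the prediction norm to the norm of $X$.

\subsection*{Outline}
Section~\ref{sec:evidence} computes the evidence. Section~\ref{sec:main} contains the main results. In Section~\ref{sec:examples} we evaluate the threshold for standard filters and find the exact rates in four examples taken from \cite{AM}. The proofs are collected in Section~\ref{sec:proofs}.

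\section{Setting up the evidence}\label{sec:evidence}

We consider filters whose residual function is monotone and depends only on the ratio of its argument and $\alpha$.

\begin{Def}[profile]
A \emph{profile} is a non-increasing right-continuous function $r\colon[0,\infty)\to[0,1]$ such that $1-r(t)\le\gamma t$ for some $\gamma\geq0$ and all $t$. Its filter is $g_\alpha(\lambda):=(1-r(\lambda/\alpha))/\lambda$.
\end{Def}

\begin{xmpl}[$k$-fold Tikhonov regularization]
Here $r(t)=(1+t)^{-k}$. The value $k=0$ gives the centered prior.
\end{xmpl}

\begin{xmpl}[spectral cut-off at level $\omega\ge1$]
Here $r(t)=1$ for $t<\omega$ and $r(t)=0$ otherwise. The level used in \cite{AM} is $\omega=1$.
\end{xmpl}

Let $Bu_j=\sqrt{\lambda_j}\,v_j$ be a singular value decomposition, with $\lambda_1\ge\lambda_2\ge\dots>0$, and let $z_j:=\langle z^\delta,v_j\rangle$. For a fixed center $m$, the $z_j$ are marginally independent with laws $\mathcal N(\langle Tm,v_j\rangle,\delta^2(1+\lambda_j/\alpha))$. Minus twice the logarithm of their density with respect to pure noise is
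\[
\sum_j\Bigl[\log\Bigl(1+\frac{\lambda_j}\alpha\Bigr)+\frac{(z_j-\langle Tm,v_j\rangle)^2}{\delta^2(1+\lambda_j/\alpha)}-\frac{z_j^2}{\delta^2}\Bigr].
\]
For the center \eqref{eq:center} we have $z_j-\langle Tm,v_j\rangle=r(\lambda_j/\alpha)z_j$. Put
\[
h(t):=\frac{r^2(t)}{1+t},\qquad h_j(\alpha):=h(\lambda_j/\alpha),\qquad \Lambda(\alpha):=\sum_j\log\Bigl(1+\frac{\lambda_j}\alpha\Bigr).
\]
The evidence of the preconditioned prior is then $\exp(-L(\alpha)/2)$, where
\begin{equation}\label{eq:L}
L(\alpha):=\Lambda(\alpha)-\delta^{-2}\sum_j\bigl(1-h_j(\alpha)\bigr)z_j^2 .
\end{equation}
The series converges almost surely, locally uniformly in $\alpha$, because $1-h(t)\le(1+2\gamma)t$ and $\sum_j\lambda_jz_j^2<\infty$. We write $\ah$ for any measurable choice of a minimizer of $L$ over $(0,\lambda_1]$, if one exists. No lower bound on $\alpha$ is imposed.

When $\xs=0$, the expectation of the term subtracted in \eqref{eq:L} is
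\[
W(\alpha):=\sum_j\bigl(1-h_j(\alpha)\bigr).
\]
We compare this reward for fitting noise with the growth of the penalty.

\begin{Def}[overfitting index]
\[
\rho:=\inf_{Q>1}\ \limsup_{\alpha\to0}\ \frac{W(\alpha)}{\Lambda(\alpha)-\Lambda(Q\alpha)} .
\]
\end{Def}

\section{Assumptions and main results}\label{sec:main}

\begin{notation}
The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, may depend on $T$, $C_0$, $r$ and the sequences in Assumption~\ref{ass:link}. Unless stated otherwise they do not depend on $\xs$, $\delta$ or $\alpha$. We put $n(\alpha):=\#\{j:\lambda_j\ge\alpha\}$.
\end{notation}

\subsection{The link condition}

The following is assumed throughout.

\begin{ass}\label{ass:link}
We have $\lambda_j=c_j\tau_j$ with non-increasing positive sequences $(c_j)$ and $(\tau_j)$, such that $c_j\asymp j^{-1-2a}$ for some $a>0$, and
\[
\|C_0^{1/2}u\|^2\asymp\sum_jc_j\langle u,u_j\rangle^2,\qquad u\in X.
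\]
\end{ass}

We call the problem \emph{moderately ill-posed} if $\tau_j\asymp j^{-2p}$ for some $p\ge0$, and then write
\[
D:=1+2a+2p,\qquad\theta:=1/D .
\]
If in addition $j^D\lambda_j$ converges, we say that \emph{Weyl's law} holds. We call the problem \emph{severely ill-posed} if $\tau_j\asymp e^{-2qj}$ for some $q>0$.

\begin{rem}
Let the eigenvalues of $C_0$ be of order $j^{-1-2a}$. Assumption~\ref{ass:link} holds if $T^*T=\psi^2(C_0)$ for a non-decreasing $\psi\geq0$, as in \cite{AM}. We refer to this as the commuting case. It also holds if merely $\|Tx\|\asymp\|C_0^{p/(1+2a)}x\|$, compare \cite[Prop.~1]{Ma}. Indeed, then $B^*B\asymp C_0^{D/(1+2a)}$ as quadratic forms. Hence $\lambda_j\asymp j^{-D}$ by the min-max principle, and $C_0\asymp(B^*B)^{(1+2a)/D}$ by the L\"owner--Heinz inequality. We may take $c_j=\lambda_j^{(1+2a)/D}$.
\end{rem}

For $x\in X$ we use the coordinates $x_j:=\tau_j^{-1/2}\langle Tx,v_j\rangle$. In the commuting case these are the coefficients in the eigenbasis of $C_0$. In general $x=C_0^{1/2}u$ has $x_j=\sqrt{c_j}\langle u,u_j\rangle$, so by density
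\begin{equation}\label{eq:norm}
\|x\|^2\asymp\sum_jx_j^2,\qquad x\in X .
\end{equation}

\subsection{The threshold}

\begin{lem}\label{lem:rho}
For severely ill-posed problems $\rho=0$. For moderately ill-posed problems $\rho=\limsup_{\alpha\to0}W(\alpha)/\Lambda(\alpha)$. Under Weyl's law this is a limit, and
\begin{equation}\label{eq:rho}
\rho=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{-\theta}\,d(1-h)(t).
\end{equation}
\end{lem}

\begin{thm}\label{thm:threshold}
Let $\xs\in X$ and $\delta>0$ be arbitrary.
\begin{enumerate}
\item If $\rho<1$, then $L$ almost surely attains its minimum on $(0,\lambda_1]$.
\item Let the problem be moderately ill-posed. If $\rho>1$, or if $\rho=1$ and $\lambda_j=j^{-D}$, then $\liminf_{\alpha\to0}L(\alpha)=-\infty$ almost surely.
\item Let Weyl's law hold, let $\rho>1$, and fix $Q_0>1$. The probability that $L(\alpha)>L(\ua)$ for all $\alpha\ge Q_0\ua$ tends to one as $\ua\to0$, uniformly in $\xs$ and $\delta$.
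\end{enumerate}
\end{thm}

By item (3), restricting the search to $\alpha\ge\ua$ does not help above the threshold. The evidence then essentially returns the bound $\ua$ supplied by the user.

\subsection{Bounding the squared posterior contraction}

Two deterministic quantities describe the behavior below the threshold. With $A_J:=\delta^2\Lambda(\lambda_J)/\tau_J$, they are
\begin{align*}
\Psi(\xs,\delta)&:=\inf_{J\ge1}\Bigl\{\sum_{j>J}(\xs_j)^2+A_J\Bigr\},\\
\as&:=\sup\Bigl\{\alpha\in(0,\lambda_1]:\ \sum_jh_j(\alpha)\tau_j(\xs_j)^2\le\delta^2n(\alpha)\Bigr\}.
\end{align*}
In the last inequality the left side is bounded and non-decreasing in $\alpha$, and the right side increases to infinity as $\alpha\to0$. Thus $\as>0$, and the inequality holds for $\alpha<\as$ and fails for $\as<\alpha\le\lambda_1$.

\begin{thm}\label{thm:spc}
Let $\rho<1$. For all $\xs\in X$ and $\delta>0$,
\[
\spc(\ah)\lesssim\Psi(\xs,\delta)+\delta^2S(\as).
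\]
If the problem is moderately ill-posed, the reverse inequality holds as well.
\end{thm}

The upper bound needs neither a source condition nor a decay rate for $\tau_j$. The term $\Psi$ does not involve the filter. In moderately ill-posed problems $A_J\asymp\delta^2J^{1+2p}$, so that $\Psi$ is of the order of the risk of the best projection estimator. Any saturation comes from the second term.

\subsection{Filters that always work}

Consider the following conditions on a profile:
\begin{gather}
r^2(t)\ge(1+t)\bigl(1-\log(1+t)\bigr)\quad\text{for all }t>0;\tag{A}\label{A}\\
\text{there is $K\ge1$ with}\quad t\,r(Kt)\le K\,r(t)\quad\text{for all }t>0.\tag{B}\label{B}
\end{gather}
Condition \eqref{A} concerns only $t<e-1$. It limits how closely the center may fit the poorly resolved components. Condition \eqref{B} concerns only large $t$. It asks for a very close fit of the well-resolved ones.

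\begin{thm}\label{thm:filters}\
\begin{enumerate}
\item If \eqref{A} holds, then $\rho<1$ for every problem satisfying Assumption~\ref{ass:link}. If \eqref{A} fails, then for all $a>0$ and $p\ge0$ there is a commuting moderately ill-posed problem with $\rho>1$.
\item Fix a moderately ill-posed problem with $\rho<1$. The oracle inequality
\begin{equation}\label{eq:oracle}
\spc(\ah)\lesssim\inf_{0<\alpha\le\lambda_1}\spc(\alpha)\qquad\text{for all }\xs\in X,\ \delta>0,
\end{equation}
holds if and only if \eqref{B} holds.
\end{enumerate}
Consequently, $\ah$ exists and satisfies \eqref{eq:oracle} in every moderately ill-posed problem if and only if the profile satisfies both \eqref{A} and \eqref{B}.
\end{thm}

Using the data twice might also make the posterior overconfident. Below the threshold this costs at most a constant factor for the polished tail sequences of \cite{SVZ15}.

\begin{prop}\label{prop:cover}
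Let the problem be moderately ill-posed with $\rho<1$, and let $K\in\mathbb N$. Suppose that $\sum_{j\ge N}(\xs_j)^2\le K\sum_{j=N}^{KN}(\xs_j)^2$ for all $N\ge K$. Then, with $C$ depending also on $K$,
\[
\Prob\bigl(\|\xs-x^\delta_{\ah}\|^2>s\tr C^\delta(\ah)\bigr)\le Ce^{-s/C},\qquad s,\delta>0 .
\]
\end{prop}

\section{Examples and discussion}\label{sec:examples}

\subsection{Iterated Tikhonov regularization}
Here $h(t)=(1+t)^{-2k-1}$. Under Weyl's law, \eqref{eq:rho} is a Beta integral, and
\[
\rho=\frac{\Gamma(2k+1+\theta)}{\Gamma(2k+1)\Gamma(\theta)}=\frac1D\prod_{i=1}^{2k}\Bigl(1+\frac1{iD}\Bigr).
\]
For $\lambda_j=j^{-D}$, Theorem~\ref{thm:threshold} gives the criterion stated in the abstract. The product diverges as $k\to\infty$, so only finitely many steps are allowed. For $D=\frac43,2,3,4$ the largest admissible values are $k=0,1,9,86$, respectively.

For instance, let $T=I$. A Brownian motion prior allows exactly one step. For $C_0=(I-\Delta)^{-2}$ on the three-dimensional torus, a single step makes the evidence unbounded. With an a priori choice of $\alpha$, in contrast, additional steps never harm the rate \cite{AM}.

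\subsection{Filters without saturation}
Every cut-off satisfies \eqref{B}, and it satisfies \eqref{A} exactly when $\omega\ge e-1$. The level $\omega=1$ therefore fails for some irregular spectra. Under Weyl's law, however, it always has $\rho<1$. This follows from $\int_1^\infty t^{-\theta}(1+t)^{-1}dt>\log2>\frac12$, which gives
\[
\int_0^\infty t^{-\theta}d(1-h)=\int_0^1\frac{t^{-\theta}\,dt}{(1+t)^2}+\frac12<\int_0^\infty\frac{t^{-\theta}\,dt}{1+t}=\frac\pi{\sin\pi\theta}.
\]

The smooth profile $r(t)=e^{-t^2/8}$ satisfies \eqref{B} with $K=2$. It also satisfies \eqref{A}, since for $t\le2$
\[
1-r^2(t)\le t^2/4\le\int_0^t\log(1+s)\,ds=(1+t)\log(1+t)-t .
\]

Condition \eqref{B} implies that every power is a qualification of the filter, but it is strictly stronger. To see this, put $s_i=2^{2^i}$ for $i\ge0$, and let $r=1$ on $[0,2)$ and $r=e^{-s_i}$ on $[s_i,s_{i+1})$. Then $r(t)\le e^{-\sqrt t}$ for $t\geq2$, while $r(Ks_i)=r(s_i)$ for large $i$.

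\subsection{Rates under Sobolev and analytic smoothness}
Let
\[
\mathcal E:=\Bigl\{x\in X:\ \sum_jx_j^2/\phi_j^2\le1\Bigr\},\qquad\phi_j=j^{-\beta}\quad\text{or}\quad\phi_j=e^{-\beta j},
\]
with $\beta>0$. In the commuting case these are the Sobolev and analytic ellipsoids of \cite{AM}. Table~\ref{tab} defines a rate $\Phi(\delta)$ and a saturation level $\sat_k(\delta)$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.7}
\centering
\begin{tabular}{||l||c|c||}
\hline\hline
&$\tau_j\asymp j^{-2p}$&$\tau_j\asymp e^{-2qj}$\\\hline\hline
$\Phi$, Sobolev&$\delta^{4\beta/(1+2\beta+2p)}$&$\ell^{-2\beta}$\\
$\Phi$, analytic&$\delta^2\ell^{1+2p}$&$(\delta\ell)^{2\beta/(\beta+q)}$\\
$\sat_k$&$\delta^{4\beta_k/(1+2\beta_k+2p)}$&$\delta^{4k/(2k+1)}\ell^{-2a-1/(2k+1)}$\\\hline\hline
\end{tabular}
\medskip
\caption{Here $\ell:=\log(1/\delta)$ and $\beta_k:=a+\frac12+kD$.}\label{tab}
\end{table}

\begin{prop}\label{prop:rates}
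Let the problem be moderately or severely ill-posed, with $\rho<1$. As $\delta\to0$, with constants depending also on $\beta$,
\[
\sup_{\xs\in\mathcal E}\spc(\ah)\asymp
\begin{cases}
\Phi(\delta)&\text{for spectral cut-off},\\
\Phi(\delta)+\sat_k(\delta)&\text{for $k$-fold Tikhonov, }k\ge0.
\end{cases}
\]
In the Tikhonov case $\E\tr C^\delta(\ah)\gtrsim\sat_k(\delta)$ for every $\xs\ne0$, with a constant depending on $\xs$.
\end{prop}

\subsection{Summary and discussion}
In moderately ill-posed problems each Tikhonov step moves the saturation point of the evidence by $D$, starting from $\beta_0=a+\frac12$, until the threshold is reached.

In severely ill-posed problems there is no threshold, and the gain is larger. Ordinary empirical Bayes cannot contract faster than $\ell^{-1-2a}$ at any nonzero truth. One Tikhonov step lowers this level to $\delta^{4/3}$, up to a logarithm.

The center has to enter the evidence. If $\alpha$ is chosen from the evidence of the centered prior and the prior is re-centered afterwards, the spread remains at least of order $\sat_0(\delta)$. For that rule, the extension to higher smoothness anticipated in \cite[Section~1]{AM} does not take place.

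Three of the four rates $\Phi$ are the minimax rates, see \cite[Tbl.~1]{Ca}. For analytic smoothness and a severely ill-posed operator, $\Phi$ exceeds the minimax rate by a power of $\ell$. Some logarithmic loss is unavoidable there for adaptive methods \cite{Ts}, but we do not claim that this power is the smallest possible. We also leave open the case $\rho=1$ for spectra other than $j^{-D}$.

\section{Proofs and auxiliary results}\label{sec:proofs}

We write $t_j:=\lambda_j/\alpha$ and $\mu_j:=\sqrt{\tau_j}\,\xs_j/\delta$. Then $z_j/\delta=\mu_j+\xi_j$, with independent standard normal $\xi_j$ and $(\mu_j)\in\ell^2$. Put $\sigma(t):=r(t)/(1+t)$, $\sigma_j(\alpha):=\sigma(t_j)$, and
\begin{gather*}
R(\alpha):=\sum_jh_j(\alpha)\mu_j^2,\qquad b^2(\alpha):=\sum_j\sigma_j^2(\alpha)(\xs_j)^2,\\
F(\alpha):=b^2(\alpha)+\delta^2S(\alpha).
\end{gather*}
The inequality defining $\as$ reads $R(\alpha)\le n(\alpha)$. Both $h_j(\alpha)$ and $\sigma_j(\alpha)$ are non-decreasing in $j$ and in $\alpha$, and
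\begin{equation}\label{eq:hs}
\sigma^2(t)=\frac{h(t)}{1+t},\qquad\frac t{1+t}\le1-\sigma(t)\le1-h(t)\le(1+2\gamma)\frac t{1+t}.
\end{equation}
Fix $t_0\in(0,1]$ with $\sigma(t_0)\ge\frac12$. We often use that $S$ and $\Lambda$ are decreasing, whereas $\alpha S(\alpha)$ and $\alpha\Lambda(\alpha)$ are increasing. For $\alpha\le\alpha'$ we have
\begin{equation}\label{eq:diff}
L(\alpha)-L(\alpha')=\Lambda(\alpha)-\Lambda(\alpha')-\sum_j\bigl(h_j(\alpha')-h_j(\alpha)\bigr)(\mu_j+\xi_j)^2,
\end{equation}
and all terms of the last sum are non-negative.

\begin{lem}\label{lem:spec}
Let $\alpha\le\lambda_1$ and $n=n(\alpha)$. Then
\[
\sum_{j>n}\lambda_j\lesssim\alpha n,\qquad W(\alpha)\asymp-\alpha\Lambda'(\alpha)\asymp n\lesssim\Lambda(\alpha).
\]
Moreover $c_j/(\alpha+\lambda_j)\le\min(c_j,c_n)/\alpha$ for all $j$, and
\[
S(\alpha)\asymp\alpha^{-1}\sum_j\min(c_j,c_n)\asymp\alpha^{-1}n^{-2a}.
\]
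\end{lem}

\begin{proof}
We have $\sum_{j>n}\lambda_j\le\tau_{n+1}\sum_{j>n}c_j\lesssim n\lambda_{n+1}\le n\alpha$. Hence $-\alpha\Lambda'(\alpha)=\sum_jt_j/(1+t_j)\asymp n$, and \eqref{eq:hs} gives the same order for $W$. Clearly $\Lambda(\alpha)\ge n\log2$.

By Assumption~\ref{ass:link}, $S(\alpha)\asymp\sum_jc_j/(\alpha+\lambda_j)$. For $j\le n$ the summand is at most $1/\tau_n=c_n/\lambda_n\le c_n/\alpha$. For $j>n$ it lies between $c_j/(2\alpha)$ and $c_j/\alpha$. Summation completes the proof.
\end{proof}

In a moderately ill-posed problem it follows that, for $\alpha\le\lambda_1$,
\begin{equation}\label{eq:mod}
\begin{gathered}
n(\alpha)\asymp\Lambda(\alpha)\asymp\alpha^{-\theta},\qquad S(\alpha)\asymp\alpha^{-(1+2p)\theta},\\
\tau_j\asymp\lambda_j^{2p\theta},\qquad A_J\asymp\delta^2J^{1+2p}.
\end{gathered}
\end{equation}
In a severely ill-posed problem $n(\alpha)\sim\log(1/\alpha)/(2q)$ as $\alpha\to0$, and $\Lambda(\alpha)\asymp n^2(\alpha)$.

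\begin{proof}[Proof of Lemma~\ref{lem:rho}]
In the severe case $W(\alpha)\lesssim n(\alpha)\sim n(Q\alpha)$, while $\Lambda(\alpha)-\Lambda(Q\alpha)\gtrsim n(Q\alpha)\log Q$. In the moderate case $\limsup_{\alpha\to0}\Lambda(Q\alpha)/\Lambda(\alpha)\lesssim Q^{-\theta}$. Letting $Q\to\infty$ gives the first two claims.

For $f=1-h$ and for $f(t)=\log(1+t)$ we have
\[
\sum_jf(t_j)=\int_0^\infty n(t\alpha)\,df(t),\qquad\int_0^\infty t^{-\theta}df(t)<\infty.
\]
Under Weyl's law $n(t\alpha)/n(\alpha)$ tends to $t^{-\theta}$ and is bounded by $Ct^{-\theta}$. Dominated convergence and $\int_0^\infty t^{-\theta}(1+t)^{-1}dt=\pi/\sin\pi\theta$ give \eqref{eq:rho}.
\end{proof}

When $\rho<1$, a single random variable controls the noise for all $\alpha$. Choose $Q>1$, $\rho'>\rho$ and $\varepsilon>0$ such that $(1+\varepsilon)^2\rho'<1$ and
\begin{equation}\label{eq:W}
W(\alpha)\le\rho'\bigl(\Lambda(\alpha)-\Lambda(Q\alpha)\bigr)+C,\qquad\alpha\le\lambda_1 .
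\end{equation}
Put
\[
M:=1+\sup_{N\ge0}\sum_{j\le N}(\xi_j^2-1-\varepsilon).
\]
For small $\nu>0$ we have $\E e^{\nu(\xi_1^2-1-\varepsilon)}\le1$. The maximal inequality for non-negative supermartingales then gives
\begin{equation}\label{eq:tail}
\Prob(M\ge1+s)\le e^{-\nu s},\qquad s\geq0 .
\end{equation}
Fix $M_0$ with $\Prob(M\le M_0)\ge\frac12$. Summation by parts shows that, simultaneously for all non-increasing summable sequences $d_j\ge0$,
\begin{equation}\label{eq:abel}
\sum_jd_j\xi_j^2\le(1+\varepsilon)\sum_jd_j+d_1M .
\end{equation}

\begin{lem}\label{lem:loss}
Let $\rho<1$. Almost surely, for all $\alpha\le\lambda_1$,
\[
M^{-1}F(\alpha)\lesssim\|\xs-x^\delta_\alpha\|^2+\delta^2S(\alpha)\lesssim b^2(\alpha)+M\delta^2S(\alpha).
\]
In particular $\spc(\alpha)\asymp F(\alpha)$ for deterministic $\alpha\le\lambda_1$.
\end{lem}

\begin{proof}
The coordinates of $\xs-x^\delta_\alpha$ are $\sigma_j\xs_j-\delta(1-\sigma_j)\xi_j/\sqrt{\tau_j}$. By \eqref{eq:hs} and Lemma~\ref{lem:spec},
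\[
(1-\sigma_j)^2/\tau_j\lesssim c_j/(\alpha+\lambda_j)\le\min(c_j,c_{n(\alpha)})/\alpha .
\]
Hence \eqref{eq:abel} gives $\sum_j(1-\sigma_j)^2\xi_j^2/\tau_j\lesssim MS(\alpha)$. Both bounds now follow from \eqref{eq:norm} and the triangle inequality.
\end{proof}

\begin{lem}\label{lem:loc}
Let $\rho<1$. Almost surely $L$ attains its minimum on $(0,\lambda_1]$, and every minimizer $\ah$ has the following properties.
\begin{enumerate}
\item For each $\alpha'\le\lambda_1$, either $\ah>\alpha'/Q$ or $\Lambda(\ah)-\Lambda(\alpha')\lesssim M+R(\alpha')$.
\item For each $\alpha\le\ah$ we have $\sum_{j\le n(\alpha)}h_j(\ah)\mu_j^2\lesssim M\Lambda(\alpha)$.
\item For each $J\ge1$ we have $\sum_{j\le J}\sigma_j^2(\ah)(\xs_j)^2\lesssim MA_J$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\alpha\le\alpha'/Q$. We insert $(\mu_j+\xi_j)^2\le(1+\varepsilon)\xi_j^2+(1+1/\varepsilon)\mu_j^2$ in \eqref{eq:diff}, and then use \eqref{eq:abel} and \eqref{eq:W}:
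\begin{align*}
L(\alpha)-L(\alpha')&\ge\Lambda(\alpha)-\Lambda(\alpha')-(1+\varepsilon)\sum_j(1-h_j(\alpha))\xi_j^2-CR(\alpha')\\
&\ge\bigl(1-(1+\varepsilon)^2\rho'\bigr)\bigl(\Lambda(\alpha)-\Lambda(\alpha')\bigr)-C\bigl(M+R(\alpha')\bigr).
\end{align*}
Thus $L(\alpha)\to\infty$ as $\alpha\to0$. The function $h$ is non-increasing and right-continuous, hence lower semicontinuous. Therefore $L$ is lower semicontinuous, and a minimizer exists. Taking $\alpha=\ah$ in the display gives item (1).

For item (2) put $d_j:=h_j(\ah)-h_j(\alpha/4)$. From $L(\ah)\le L(\alpha/4)$ and \eqref{eq:diff} we get $\sum_jd_j(\mu_j+\xi_j)^2\le\Lambda(\alpha/4)\le4\Lambda(\alpha)$. By \eqref{eq:abel} and Lemma~\ref{lem:spec},
\[
\sum_jd_j\mu_j^2\le8\Lambda(\alpha)+2\sum_j(1-h_j(\alpha/4))\xi_j^2\lesssim M\Lambda(\alpha).
\]
For $j\le n(\alpha)$ we have $1+4\lambda_j/\alpha\ge2(1+\lambda_j/\ah)$. Since $r$ is non-increasing, this gives $d_j\ge h_j(\ah)/2$, and item (2) follows.

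For item (3) take $\alpha:=\min(\ah,\lambda_J)$, so that $J\le n(\alpha)$. For $j\le J$ we have $\sigma_j^2(\ah)\le h_j(\ah)\alpha/\lambda_J$ by \eqref{eq:hs}, and $(\xs_j)^2\le\delta^2\mu_j^2/\tau_J$. Hence item (2) gives
\[
\sum_{j\le J}\sigma_j^2(\ah)(\xs_j)^2\lesssim M\,\frac{\delta^2}{\tau_J}\,\frac{\alpha\Lambda(\alpha)}{\lambda_J}\le MA_J .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Item (1) is contained in Lemma~\ref{lem:loc}.

(2) Let $\rho>1$, and choose $\eta\in(1/\rho,1)$. Since $(\mu_j)\in\ell^2$, the strong law of large numbers provides an almost surely finite $M'\geq0$ with $\sum_{j\le N}(\mu_j+\xi_j)^2\ge\eta N-M'$ for all $N$. Summation by parts gives $L(\alpha)\le\Lambda(\alpha)-\eta W(\alpha)+M'$. By Lemma~\ref{lem:rho} the right side tends to $-\infty$ along a sequence $\alpha\to0$.

Now let $\rho=1$ and $\lambda_j=j^{-D}$. The functions $f(s):=\log(1+s^{-D})$ and $w(s):=1-h(s^{-D})\le1$ are non-increasing. For $\alpha=N^{-D}$, the quantities $\Lambda(\alpha)/N$ and $W(\alpha)/N$ are their Riemann sums with mesh $1/N$. As $\rho=1$, the two functions have the same integral $I$ over $(0,\infty)$. By monotonicity $\Lambda(\alpha)\le NI\le W(\alpha)+1$. Hence
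\[
L(N^{-D})\le1-Z_N,\qquad Z_N:=\sum_jw(j/N)(\xi_j^2-1+2\mu_j\xi_j).
\]
The part of $Z_N$ that is linear in $\xi$ has bounded variance, and $\sum_jw^2(j/N)\sim N\int_0^\infty w^2$. By Lyapunov's theorem $Z_N/\sqrt N$ has a non-degenerate normal limit. So the event $\{\limsup_NZ_N/\sqrt N\ge1\}$ has positive probability. It is a tail event of $(\xi_j)$, and therefore has probability one.

(3) Since $\rho>1$, we can choose $Q_0<Q_1<\dots<Q_N<Q_{N+1}=\infty$ such that
\[
1-Q_{i+1}^{-\theta}<\rho\,(1-Q_i^{-\theta}),\qquad 0\le i\le N.
\]
Put $Y_i:=\sum_j(h_j(Q_i\ua)-h_j(\ua))(\mu_j+\xi_j)^2$. The weights lie in $[0,1]$, so $\operatorname{Var}Y_i\le4\E Y_i$. By the proof of Lemma~\ref{lem:rho}, with $\Lambda(\infty):=0$,
\begin{align*}
\E Y_i\ge W(\ua)-W(Q_i\ua)&\sim\rho\,(1-Q_i^{-\theta})\Lambda(\ua),\\
\Lambda(\ua)-\Lambda(Q_{i+1}\ua)&\sim(1-Q_{i+1}^{-\theta})\Lambda(\ua).
\end{align*}
Chebyshev's inequality shows that $Y_i>\Lambda(\ua)-\Lambda(Q_{i+1}\ua)$ for all $i\leq N$, with probability tending to one uniformly in $(\mu_j)$. On this event \eqref{eq:diff} and monotonicity give $L(\alpha)>L(\ua)$ on each interval $[Q_i\ua,Q_{i+1}\ua)$.
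\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spc}]
\emph{Upper bound.} Lemma~\ref{lem:loc}(3) gives $b^2(\ah)\lesssim M\Psi$. By Lemma~\ref{lem:loss} it remains to show that $\E[MS(\ah)]\lesssim S(\as)$.

Let $\alpha':=\min(\as/2,\alpha_0)$, with a constant $\alpha_0$ to be chosen. Then $R(\alpha')\le n(\alpha')$. If $\ah\le\alpha'$, Lemma~\ref{lem:spec} gives $\Lambda(\ah)-\Lambda(\alpha')\gtrsim n(\alpha')\log(\alpha'/\ah)$. In both alternatives of Lemma~\ref{lem:loc}(1) we therefore obtain
\[
\alpha'/\ah\le C\exp\bigl(CM/n(\alpha_0)\bigr),
\]
where $C$ does not depend on $\alpha_0$. Choose $\alpha_0$ such that $C/n(\alpha_0)\le\nu/2$. Since $\as\le\lambda_1$, we have $\alpha'\asymp\as$. Thus
\[
S(\ah)\le\max(1,\alpha'/\ah)\,S(\alpha')\lesssim e^{\nu M/2}S(\as),
\]
and $\E[Me^{\nu M/2}]<\infty$ by \eqref{eq:tail}.

\emph{Lower bound.} By Lemma~\ref{lem:loss} it suffices to show that $F(\ah)\gtrsim\Psi+\delta^2S(\as)$ on the event $\{M\le M_0\}$. For any $\alpha\le\lambda_1$ and $J:=n(t_0\alpha)$ we have $b^2(\alpha)\ge\frac14\sum_{j>J}(\xs_j)^2$, and $\delta^2S(\alpha)\asymp A_J$ by \eqref{eq:mod}. Hence
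\begin{equation}\label{eq:FPsi}
F(\alpha)\gtrsim\Psi\qquad\text{for all }\alpha\le\lambda_1 .
\end{equation}
Let $K\ge2$ be a large constant. If $\ah<K\as$, then $S(\ah)\ge S(\as)/K$ and we are done. Otherwise $2\as\le K\as\le\ah\le\lambda_1$, so that
\[
R(\ah)\ge R(2\as)>n(2\as)\gtrsim\as^{-\theta}.
\]
By Lemma~\ref{lem:loc}(2), the indices $j\le n(K\as)$ contribute at most $CM_0(K\as)^{-\theta}$ to $R(\ah)$. Fix $K$ so large that this is at most half of the lower bound just obtained. For the remaining indices $\lambda_j<K\as\le\ah$, hence $\sigma_j^2(\ah)\ge h_j(\ah)/2$ and $\tau_j\lesssim\as^{2p\theta}$. Therefore
\[
b^2(\ah)\gtrsim\delta^2\as^{-2p\theta}\sum_{j>n(K\as)}h_j(\ah)\mu_j^2\gtrsim\delta^2\as^{-(1+2p)\theta}\asymp\delta^2S(\as).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filters}]
(1) Condition \eqref{A} says that $1-h(t)\le\log(1+t)$. If it holds, then for every $Q>1$
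\[
\log\frac{1+t}{1+t/Q}-(1-h(t))\ge
\begin{cases}-t/Q,&t<2,\\ \log3-1-2/Q,&t\ge2.\end{cases}
\]
For $2\alpha\le\lambda_1$, Lemma~\ref{lem:spec} gives $\sum_{t_j<2}t_j\lesssim n(2\alpha)$, and hence also $W(\alpha)\lesssim n(2\alpha)$. Summing over $j$, we get for large $Q$
\[
\Lambda(\alpha)-\Lambda(Q\alpha)-W(\alpha)\ge(\log3-1-C/Q)\,n(2\alpha)\gtrsim W(\alpha).
\]
Thus $\rho<1$.

Conversely, suppose that $\eta:=1-h(s)-\log(1+s)>0$ for some $s>0$. For an integer $N\geq2$, let $(\lambda_j)$ take the value $N^{-Di}$ exactly $N^i$ times, for $i=0,1,\dots$. Then $\lambda_j\asymp j^{-D}$. The diagonal operators $C_0$ and $T$ with entries $\lambda_j^{(1+2a)\theta}$ and $\lambda_j^{p\theta}$ form a moderately ill-posed problem with this spectrum. At $\alpha=N^{-Di}/s$ we have
\[
\frac{W(\alpha)-\Lambda(\alpha)}{N^i}\ge\eta-\sum_{l\ge1}N^{-l}\log(1+sN^{Dl})-s\sum_{l\ge1}N^{-(D-1)l}.
\]
Fix $N$ so large that the right side is at least $\eta/2$. Since $\Lambda(\alpha)\asymp N^i$, Lemma~\ref{lem:rho} gives $\rho>1$.

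(2) Suppose that \eqref{B} holds. Then $(1+t)r(Kt)\le(1+K)r(t)$. As $2p\theta<1$, it follows that $h(Kt)t^{2p\theta}\le r^2(Kt)\lesssim\sigma^2(t)$. With \eqref{eq:mod} this yields
\[
\delta^2R(\alpha/K)\lesssim\alpha^{2p\theta}b^2(\alpha),\qquad\alpha\le\lambda_1 .
\]
Fix $\alpha\le\lambda_1$. If $\alpha<2K\as$, then $S(\as)\le2KS(\alpha)$. Otherwise we apply the last display at $2K\as\le\alpha$ and obtain
\[
\delta^2\as^{-\theta}\lesssim\delta^2n(2\as)<\delta^2R(2\as)\lesssim\as^{2p\theta}b^2(\alpha).
\]
In both cases $\delta^2S(\as)\lesssim F(\alpha)$. Together with \eqref{eq:FPsi}, Theorem~\ref{thm:spc} and Lemma~\ref{lem:loss}, this proves \eqref{eq:oracle}.

Conversely, assume \eqref{eq:oracle}. Let $t\ge1$ satisfy $r(t)>0$, and put $\alpha:=\lambda_1/t$ and $\delta:=1$. Let $\xs$ be a multiple of $C_0^{1/2}u_1$ with $\sigma^2(t)(\xs_1)^2=t^{(1+2p)\theta}$. Its other coordinates vanish, so $F(\alpha)\asymp S(\alpha)$. The lower bound in Theorem~\ref{thm:spc} and \eqref{eq:oracle} give $S(\as)\lesssim S(\alpha)$. By \eqref{eq:mod}, $\as>\alpha/K$ for some $K\geq1$ independent of $t$. Hence $R(\alpha/K)\le n(\alpha/K)$, that is,
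\[
h(Kt)\,t^{(1+2p)\theta}/\sigma^2(t)\lesssim t^\theta.
\]
It follows that $t\,r^2(Kt)\le Cr^2(t)$, which is also true when $r(t)=0$. Applying this at $t$ and at $Kt$ gives $t\,r(K^2t)\le Cr(t)$ for all $t\ge1$. Thus \eqref{B} holds with the constant $\max(K^2,C)$, the range $t<1$ being trivial.

The last assertion of the theorem now follows from Theorem~\ref{thm:threshold}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $N:=\max(K,n(t_0\ah)+1)$. Then $N\asymp n(\ah)$, and $\sigma_j(\ah)\ge\frac12$ for $j\ge N$. By the hypothesis, Lemma~\ref{lem:loc}(3) and \eqref{eq:mod},
\[
b^2(\ah)\le4K\sum_{j\le KN}\sigma_j^2(\ah)(\xs_j)^2\lesssim MA_{KN}\asymp M\delta^2S(\ah).
\]
Lemma~\ref{lem:loss} gives $\|\xs-x^\delta_{\ah}\|^2\lesssim M\tr C^\delta(\ah)$, and \eqref{eq:tail} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
In both cases $\lambda_{j+1}\asymp\lambda_j$. Hence $\lambda_{n(\alpha)}\asymp\alpha$, and Lemma~\ref{lem:spec} gives $S(\alpha)\asymp n(\alpha)/\tau_{n(\alpha)}$. The sequence $A_j$ is non-decreasing, and of order $\delta^2j^{1+2p}$ or $\delta^2j^2e^{2qj}$, respectively.

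For small $\delta$ let $J$ be the largest index with $A_J\le\phi_J^2$. Then $J\asymp\delta^{-2/(1+2\beta+2p)}$ in the moderate Sobolev case, and $J\asymp\ell$ in the other three. Since $A_{J+1}\asymp A_J$ and $\phi_{J+1}\asymp\phi_J$, we have $A_J\asymp\phi_J^2$, and solving this relation gives $A_J\asymp\Phi(\delta)$. Therefore
\begin{equation}\label{eq:Phi}
\sup_{\xs\in\mathcal E}\Psi\lesssim\Phi,\qquad\sup_{n\ge1}\min(\phi_n^2,A_n)\lesssim\Phi .
\end{equation}
In the Tikhonov case put $\kappa:=2k+1$ and
\[
\bar\alpha:=\sup\{\alpha\le\lambda_1:\alpha^\kappa\le\delta^2n(\alpha)\}.
\]
Then $\bar\alpha^{\kappa+\theta}\asymp\delta^2$ or $\bar\alpha^\kappa\asymp\delta^2\ell$, respectively. As $\kappa D=2\beta_k+2p$, Lemma~\ref{lem:spec} gives $\delta^2S(\bar\alpha)\asymp\sat_k(\delta)$.

\emph{Upper bounds.} By Theorem~\ref{thm:spc} and \eqref{eq:Phi} we only need to bound $\delta^2S(\as)$ for $\xs\in\mathcal E$. Note that $\delta^2R(\alpha)\le\sup_jh_j(\alpha)\tau_j\phi_j^2$.

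In the Tikhonov case $h_j(\alpha)\le\min(1,(\alpha/\lambda_j)^\kappa)$. The sequence $d_j:=\lambda_j^{-\kappa}\tau_j\phi_j^2$ is of order $j^se^{s'j}$ for some real $s,s'$. So it is either bounded, or it satisfies $d_j\lesssim d_n$ for all $j\le n$. If it is bounded, then $\delta^2R(\alpha)\lesssim\alpha^\kappa$. This gives $\as\gtrsim\bar\alpha$ and $\delta^2S(\as)\lesssim\sat_k$.

In the other Tikhonov case, where we put $\omega:=1$, and for the cut-off at level $\omega$, we have
\[
\delta^2R(\alpha)\lesssim\tau_{n(\omega\alpha)}\phi^2_{n(\omega\alpha)}\qquad\text{for }\omega\alpha\le\lambda_1.
\]
If $2\omega\as>\lambda_1$, then $\delta^2S(\as)\lesssim\delta^2\lesssim\Phi$. Otherwise let $n:=n(2\omega\as)$. Then $\delta^2n\le\delta^2R(2\as)\lesssim\tau_n\phi_n^2$, and hence
\[
\delta^2S(\as)\asymp\delta^2n/\tau_n\lesssim\min(\phi_n^2,A_n)\lesssim\Phi .
\]

\emph{The lower bound $\Phi$.} For $\eta\in(0,1]$, let the only nonzero coordinate of $\xs$ be $\xs_J=(\eta A_J)^{1/2}$. Then $\xs\in\mathcal E$ and $R(\lambda_1)\le\eta\Lambda(\lambda_J)$. Lemma~\ref{lem:loc}(1) with $\alpha'=\lambda_1$ gives $\Lambda(\ah)\le C(M+\eta\Lambda(\lambda_J))$. Fix $\eta\le t_0/(2C)$. For small $\delta$, on $\{M\le M_0\}$,
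\[
\Lambda(\ah)<t_0\Lambda(\lambda_J)\le\Lambda(\lambda_J/t_0).
\]
Thus $\ah>\lambda_J/t_0$ and $b^2(\ah)\ge\eta A_J/4$. Lemma~\ref{lem:loss} gives $\spc(\ah)\gtrsim\Phi$.

\emph{The lower bound $\sat_k$.} Fix $\xs\neq0$ and an index $i$ with $\xs_i\ne0$. Constants may now depend on $\xs$. With probability at least $\frac12$ we have $(\mu_i+\xi_i)^2\ge\mu_i^2\asymp\delta^{-2}$. Since $h(t)=(1+t)^{-\kappa}$, we also have $h_i(\alpha)-h_i(\alpha/2)\gtrsim\alpha^\kappa$ for $\alpha\le\lambda_1$. We use $L(\ah)\le L(\ah/2)$ in \eqref{eq:diff} and keep only the $i$th term. On the above event this gives
\[
\ah^\kappa\delta^{-2}\lesssim\Lambda(\ah/2)-\Lambda(\ah)\lesssim n(\ah/2).
\]
Since $n$ is non-increasing, a fixed multiple of $\ah$ satisfies the inequality defining $\bar\alpha$. Hence $\ah\lesssim\bar\alpha$ and $\delta^2S(\ah)\gtrsim\sat_k$, with probability at least $\frac12$.
\end{proof}

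\end{document}
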